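\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sp}{\mathcal S}
\newcommand{\RR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\begin{document}

\title[The shape of stability regions]{The shape of stability regions of birth-and-death processes with smooth $0$-homogeneous death rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider birth-and-death processes on $\Z_+^N$ with constant birth rates and smooth $0$-homogeneous death rates, and ask what the set of stable birth rates can look like. Let $K$ and $K'$ be disjoint compact sets of positive birth-rate vectors. For $N=2$, death rates making the process positive recurrent on $K$ and transient on $K'$ exist if and only if every point of $K'$ is the origin of a half-line of positive direction avoiding $K$. For $N\ge3$ they always exist.

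We then confine the death rates to a rate region $\RR$ which is compact, coordinate-convex and the closure of its interior, but need not be convex. For $N=2$ the process is transient for all birth rates outside $\RR$. For $N\ge3$, any given compact subset of the interior of the convex hull of $\RR$ is stabilized by a single smooth allocation. Outside $\RR$, the fluid equation is necessarily unstable and the stationary tail is bounded below by a power.
\end{abstract}

\maketitle

\section{Introduction}

We look at birth-and-death processes $X$ on $\Z_+^N$, $N\ge2$, with a constant vector $\lambda$ of birth rates and a vector $\phi(x)$ of death rates depending only on the direction of the state $x$. In a model of a communication network, $\phi$ is the allocation of service among $N$ classes of customers, and the first measure of its quality is its stability region, the set of $\lambda$ for which $X$ is positive recurrent.

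Jonckheere and Shneer \cite{JS} gave stability conditions for these processes. For piece-wise constant rates in dimension $2$ they drew the stability region by attaching cones to the values of $\phi$, and they observed that it may fail to be convex. Their picture suggests two inverse problems. Which sets arise in this way? And can an allocation without discontinuities stabilize a vector $\lambda$ that none of its values dominates? The second question matters in wireless networks, where interference makes the set $\RR$ of feasible rates non-convex.

On the first question, the literature offers particular examples. Dumas \cite{Dumas} found a multi-class network whose stability region is neither convex nor monotone. Dai, Hasenbein and Vande Vate \cite{DHV} showed that the global stability region of a fluid network need not be monotone. Feige \cite{Feige} built a routing network whose stable injection rates form a disconnected set (see also \cite[Appendix~D]{Bradley}). We are not aware of a description of all the shapes available in a given dimension.

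On the second question, max-weight scheduling \cite{TE} stabilizes the interior of the convex hull of $\RR$. It does so by jumping between distant points of $\RR$, the discontinuities producing the required convex combinations. Utility-based allocations on non-convex regions were studied in \cite{BP,LPYCP}, and in general they stabilize less.

We answer both questions for smooth allocations, up to approximation by compact sets of birth rates. In both, the answer changes between dimensions $2$ and $3$.

First, in dimension $2$ the transient birth rates form a union of half-lines and include everything outside $\RR$ (Theorem~\ref{th:rigid}). When the values of $\phi$ are free, the half-lines are the only obstruction to prescribing positive recurrence on one compact set and transience on another (Theorem~\ref{th:two}).

Second, for $N\ge3$, again with free values, there is no obstruction. Any two disjoint compact sets of positive birth rates can be prescribed (Theorem~\ref{th:any}).

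Third, for $N\ge3$, any compact subset of the interior of $\conv\RR$ is stabilized by one smooth allocation with values in $\RR$ (Theorem~\ref{th:hull}). Outside $\RR$ this cannot be deduced from fluid stability as in \cite[Theorem~1]{JS}. A fixed point argument, akin to Brockett's obstruction to continuous feedback \cite{Brockett}, shows that the fluid equation has an escaping solution and that the stationary tail is heavy (Proposition~\ref{pr:price}). Stable processes with divergent fluid paths were constructed by Bramson \cite{Br99,Br11}, and stabilization of planar flows by noise was studied in \cite{AKM,HM}. Here that behavior is forced on every smooth allocation which is stable outside $\RR$.

Section~\ref{s:model} sets the notation and Section~\ref{s:tools} gathers three tools. Section~\ref{s:two} treats dimension $2$. The two constructions in higher dimension occupy Sections~\ref{s:any} and~\ref{s:hull}. Examples and open points follow in Sections~\ref{s:ex} and~\ref{s:concl}.

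\section{The model}\label{s:model}

A vector is called positive if all its coordinates are, and smooth means $C^\infty$. An \emph{allocation} is a $0$-homogeneous map $\phi:\R_+^N\setminus\{0\}\to\R_+^N$, smooth up to the boundary, such that $\phi_i(x)>0$ exactly when $x_i>0$. We put $\phi(0)=0$. For a positive vector $\lambda$, the process $X$ has transition rates
\[
q(x,x+e_i)=\lambda_i,\qquad q(x,x-e_i)=\phi_i(x).
\]
It is irreducible, its rates are bounded, and its drift is $\delta=\lambda-\phi$. Its stationary law, when there is one, is denoted by $\pi$.

Given disjoint non-empty compact sets $K,K'\subset(0,\infty)^N$, we say that $\phi$ \emph{realizes} $(K,K')$ if $X$ is positive recurrent for all $\lambda\in K$ and transient for all $\lambda\in K'$. A \emph{rate region} is a non-empty compact set $\RR\subset\R_+^N$ which is the closure of its interior and is coordinate-convex: $0\le a'\le a\in\RR$ implies $a'\in\RR$.

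Write $\Delta F(x)=\sum_yq(x,y)(F(y)-F(x))$. We use the Foster--Lyapunov criteria \cite[Section~2.2]{FMM}. The process is recurrent if $\Delta V\le0$ off a finite set for some $V$ tending to infinity. It is positive recurrent if $\Delta V\le-c<0$ off a finite set for some $V\ge0$. It is transient if $\Delta F\le0$ everywhere for some bounded non-constant $F$.

Let $|\cdot|$ be the Euclidean norm, $\Sp=\{x\in\R^N_+:|x|=1\}$ and $z=x/|x|$. Functions on $\Sp$ are identified with their $0$-homogeneous extensions. On $\Sp$ we set
\[
\rho=\langle z,\delta\rangle,\qquad \dot f=\langle\nabla f,\delta\rangle .
\]
For smooth $f$, Taylor's formula gives, with errors $O(1/|x|)$,
\begin{equation}\label{e:taylor}
|x|\Delta f\approx\dot f,\qquad |x|\Delta\log|x|\approx\rho,\qquad \Delta(|x|e^f)\approx e^f(\rho+\dot f).
\end{equation}
Let $\osc F(x)$ be the largest value of $|F(y)-F(x)|$ over the neighbors $y$ of $x$. If $\chi\ge0$ is smooth on $\Sp$ with $\dot\chi\le0$, and $F\ge0$ is defined on a conic neighborhood of its support, the product rule yields
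\begin{equation}\label{e:cut}
\Delta(\chi F)\le\chi\,\Delta F+O\bigl(F/|x|^2+\osc F/|x|\bigr).
\end{equation}

\section{Stability and instability conditions}\label{s:tools}

\subsection{Trapping cones}
The following condition is of a standard type.

\begin{lemma}\label{l:trans}
The process is transient in each of the following cases.

\textup{(a)} There is a smooth $1$-homogeneous function $V$, positive somewhere, on a relatively open cone $O\subset\R_+^N\setminus\{0\}$, such that $\{V\ge0\}\cap\Sp$ is compact and $\langle\nabla V,\delta\rangle>0$ on it.

\textup{(b)} There are smooth functions $b,u$ on an open subset of $\Sp$, with $b$ positive somewhere, such that $\{b\ge0\}$ is compact, $\rho+\dot u>0$ on $\{b\ge0\}$, and $\dot b>0$ on $\{b=0\}$.
\end{lemma}

\begin{proof}
(a) Let $F=\min(1,e^{-\beta(V-L)})$ on $O$ and $F=1$ elsewhere. Clearly $\Delta F\le0$ where $F=1$. Where $V>L$, with $L$ large, all neighbors of $x$ lie in $O$ and $\Delta F\le F\cdot(-c\beta+C\beta/L+C\beta^2)$. This is negative for small $\beta$ and large $L$.

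(b) Choose $b_0>0$ with $\dot b>0$ on $\{0\le b\le b_0\}$. Let $h$ be smooth, non-decreasing and constant on $[b_0,\infty)$, with $h(0)=0<h'(0)$. Then (a) applies to $V=|x|e^uh(b)$, since $\langle\nabla V,\delta\rangle=e^u\bigl(h(b)(\rho+\dot u)+h'(b)\dot b\bigr)$.
\end{proof}

\subsection{Repelling walls}
If the drift pushes away from a wall $\{s=0\}$, then $-\log|s|$ decreases along fluid paths. The next lemma uses the noise to round off its singularity at the scale $|x|^{-1/2}$. Solving a one-dimensional diffusion equation in such a layer is an idea also used in \cite{AKM,HM}.

\begin{lemma}\label{l:wall}
Let $a,k>0$. Let $s$ be smooth near a compact set $E\subset\Sp$, with $s\dot s\ge as^2$ on $E$, and put $\sigma^2=\sum_i(\lambda_i+\phi_i)(\partial_is)^2$ on $E$. There is a function $H$ on a conic neighborhood of $E$ with $0\le H\le\frac12\log|x|+O(1)$ and $\osc H=O(|x|^{-1/2})$ such that, for $z\in E$,
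\begin{align*}
|x|\,\Delta H&\le-a+|a+\rho/2-k^2\sigma^2|+O(|x|^{-1/2}),\\
|x|\sum_yq(x,y)(H(y)-H(x))^2&\le4k^2\sigma^2+O(|x|^{-1/2}).
\end{align*}
\end{lemma}

\begin{proof}
Dawson's function $D(t)=e^{-t^2}\int_0^te^{u^2}du$ has the sign of $t$ and solves $D'=1-2tD$. As $|D(t)|\le\min(|t|,1/|t|)$, both $|D|$ and $|D'|$ are at most $1$. Moreover $D(t)=1/(2t)+O(|t|^{-3})$ at infinity, so $tD'(t)$ and $D''(t)$ are bounded. Put
\[
t=t(x)=ks|x|^{1/2},\qquad H=C+\tfrac12\log|x|-2\int_0^{t}D .
\]
Since $2\int_0^tD=\log(1+|t|)+O(1)$ and $\osc t=O(|x|^{-1/2})$, the bounds on $H$ and $\osc H$ hold for a suitable $C$.

In what follows we omit errors $O(|x|^{-1/2})$. We have
\[
|x|\Delta t=k|x|^{1/2}\dot s+\rho t/2,\qquad |x|\sum_yq(x,y)(t(y)-t(x))^2=k^2\sigma^2+O(|s|).
\]
The term $O(|s|)$ becomes $O(|x|^{-1/2})$ after multiplication by $D'(t)$ or $D(t)^2$. The second inequality follows from $|D|\le1$. For the first, the assumption gives $D(t)k|x|^{1/2}\dot s\ge atD(t)$, so
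\begin{align*}
|x|\Delta H&\le\rho/2-2tD(t)(a+\rho/2)-k^2\sigma^2D'(t)\\
&=-a+(a+\rho/2-k^2\sigma^2)D'(t).\qedhere
\end{align*}
\end{proof}

\subsection{A dual condition}
Our last tool is a counterpart of Rantzer's density criterion for differential equations \cite{Rantzer}. The proof is the classical comparison with an excessive measure.

\begin{lemma}\label{l:dual}
Let $m$ be smooth, positive and homogeneous of degree $-p<-N$ on $\R_+^N\setminus\{0\}$. If $\dv(m\delta)>0$ on $\Sp$, then $X$ is positive recurrent and $\pi(x)\le C(1+|x|)^{-p}$.
\end{lemma}

\begin{proof}
Put $m(0)=1$. Under the measure $m$, the net flow into $x$ is
\[
\sum_i\Bigl[\lambda_i\bigl(m(x-e_i)1_{x_i>0}-m(x)\bigr)+(m\phi_i)(x+e_i)-(m\phi_i)(x)\Bigr].
\]
Extend $m$ as a smooth positive homogeneous function to a slightly larger cone. Dropping the indicators then increases the sum, which is therefore at most $-\dv(m\delta)(x)+O(|x|^{-p-2})$. This is negative off a finite set $A\ni0$. Thus $mP\le m$ off $A$, where $P$ is the kernel of the uniformized chain $(Y_k)$. Define
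\[
\nu_n(x)=\sum_{a\in A}m(a)\sum_{k=0}^n\mathbb P_a(Y_k=x,\ Y_1,\dots,Y_k\notin A).
\]
Then $\nu_n=m$ on $A$ and $\nu_{n+1}=\nu_nP$ off $A$, so $\nu_n\le m$ by induction. As $m$ is summable, the mean return times to $A$ are finite, and $X$ is positive recurrent. The same sum with $n=\infty$ and weights $\pi(a)$ equals $\pi(x)$, whence $\pi\le Cm$.
\end{proof}

\section{Stability regions in dimension 2}\label{s:two}

Write $z=(\cos\theta,\sin\theta)$ and $z^\perp=(-\sin\theta,\cos\theta)$, and let $G=\dot\theta=\langle z^\perp,\delta\rangle$. At a zero of $G$ we have $\lambda=\phi(z)+\rho z$. The zeros are interior, since $G(0)=\lambda_2$ and $G(\pi/2)=-\lambda_1$. For $L\in\R$, the function
\begin{equation}\label{e:VL}
V_L=|x|\exp\Bigl(L\int_0^\theta G\Bigr)\quad\text{satisfies}\quad\langle\nabla V_L,\delta\rangle=(\rho+LG^2)V_L\ \text{ on }\Sp .
\end{equation}
Hence $X$ is positive recurrent if $\rho<0$ at all zeros of $G$ (take $L$ very negative). It is transient if $\rho>0$ at all of them (take $L$ large and use Lemma~\ref{l:trans}(a)).

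\begin{theorem}\label{th:rigid}
Let $N=2$ and let $\phi$ be an allocation.

\textup{(i)} If $X$ is transient at $\lambda$, there is a positive vector $v$ such that $X$ is transient at $\lambda+tv$ for every $t\ge0$.

\textup{(ii)} If $\phi$ takes its values in a rate region $\RR$, then $X$ is transient at every positive $\lambda\notin\RR$.
\end{theorem}

\begin{proof}
For (ii), a zero of $G$ with $\rho\le0$ would give $\lambda\le\phi(z)\in\RR$. So $\rho>0$ at all zeros.

For (i), we claim that some zero $\theta_*$ of $G$ has $\rho\ge0$ and $G'\le0$. Suppose not. The zeros with $\rho\ge0$ then have $G'>0$, so they are isolated and form a finite set $\{\theta_j\}$. Apply Lemma~\ref{l:wall} with $s=\theta-\theta_j$, with $a_j=G'(\theta_j)/2$, and with $k$ such that $k^2\sigma^2=a_j+\rho/2$ at $\theta_j$. On a small interval around $\theta_j$ we obtain $H_j$ with $|x|\Delta H_j\le-a_j/2+o(1)$. Let $\chi_j\ge0$ be supported inside this interval, with $\chi_j(\theta_j)=1$ and $(\theta-\theta_j)\chi_j'\le0$, so that $\dot\chi_j\le0$. By \eqref{e:taylor} and \eqref{e:cut}, the function
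\[
V=\log|x|+2L_1\sum_j\chi_jH_j-L_2\int_0^\theta G
\]
satisfies
\[
|x|\Delta V\le\rho-L_1\sum_ja_j\chi_j-L_2G^2+o(1).
\]
Choose $L_1$ so that the first two terms have a negative sum on $\{G=0\}$, and then $L_2$ so that the three have a negative sum everywhere. As $V\to\infty$, the process is recurrent, a contradiction.

Let $v=z(\theta_*)$ and $t>0$. Replacing $\lambda$ by $\lambda+tv$ changes $G$ into $G-t\sin(\theta-\theta_*)$ and adds $t$ to $\rho(\theta_*)$. Now $G(\theta_*)=0$, $G'(\theta_*)<0$ and $\rho(\theta_*)>0$. Lemma~\ref{l:trans}(b) applies with $u=0$ and $b=\eps^2-(\theta-\theta_*)^2$ for small $\eps$.
\end{proof}

Part (i) is the smooth analogue of the cones in the construction of \cite{JS}. It is the only constraint.

\begin{theorem}\label{th:two}
Let $N=2$. A pair $(K,K')$ of disjoint non-empty compact subsets of $(0,\infty)^2$ is realized by an allocation if and only if, for each $\lambda\in K'$, there is a positive vector $v$ with $(\lambda+\R_+v)\cap K=\emptyset$.
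\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{th:rigid}(i). Conversely, missing $K$ is an open condition on a half-line. We can therefore cover $K'$ by finitely many balls $B(\lambda^j,\eta_j)$ and find distinct positive unit vectors $v_j=z(\theta_j)$ with the following property. Whenever $|a-\lambda^j|\le4\eta_j$ and $z$ is close enough to $v_j$, the vector $a$ is positive and $a+\R_+z$ misses $K$.

Take $M>\max_K|\lambda|$ and a small $\eps$. Let $\chi,\tilde\chi$ be smooth with values in $[0,1]$ and supported in $(-3/2,3/2)$, with $\chi=1$ on $[-1,1]$ and $\tilde\chi=1$ on the support of $\chi$. For $\theta=\theta_j+\eps\tau$ with $|\tau|\le3/2$, put
\[
\phi=\tilde\chi(\tau)\bigl(\lambda^j-2\eta_jv_j+2\eta_j\tau v_j^\perp\bigr)+(1-\chi(\tau))Mz ,
\]
and put $\phi=Mz$ elsewhere. This is an allocation.

Every half-line $\phi(z)+\R_+z$ misses $K$: either it is contained in one of the half-lines above, or $\langle\phi(z),z\rangle\ge M$. So for $\lambda\in K$ all zeros of $G$ have $\rho<0$, and $X$ is positive recurrent.

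For $\lambda\in B(\lambda^j,\eta_j)$ and small $\eps$, we have $\rho>0$ on $\{|\tau|\le1\}$, with $G>0$ at $\tau=-1$ and $G<0$ at $\tau=1$. Lemma~\ref{l:trans}(b), with $b=1-\tau^2$ and $u=0$, gives transience.
\end{proof}

\section{Stability regions in dimension 3 and more}\label{s:any}

\begin{theorem}\label{th:any}
Let $N\ge3$. Every pair $(K,K')$ of disjoint non-empty compact subsets of $(0,\infty)^N$ is realized by an allocation.
\end{theorem}

The idea is that $\Sp$ now contains closed curves. Each curve is tuned to one point $\lambda^j\in K'$. When $\lambda$ is close to $\lambda^j$, the direction of $X$ runs around the curve and $|X|$ grows at each turn. When $\lambda\in K$, the difference $\lambda-\lambda^j$ opposes the motion somewhere and the circuit is cut. All growth takes place on a short arc along which the speed increases sharply, so the process cannot rest on that arc.

\begin{proof}
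\emph{Step 1: the curves.} Take a smooth simple closed curve in the interior of $\Sp$, parametrized by $\vartheta\in\R/\Z$, which lies in no affine hyperplane. Pushing it slightly along a unit normal field, we get a smooth family $(\gamma^h)_{0\le h\le h_0}$ of pairwise disjoint curves with the same property. All constants below are uniform in $h$, which we drop from the notation.

Let $\xi=\gamma'/|\gamma'|$. On a tube of small fixed width around $\gamma$, let $\gamma(\vartheta(z))$ be the point nearest to $z$ and $d(z)$ the spherical distance to it. Differentiating the identity $\langle z,\gamma'(\vartheta(z))\rangle=0$ gives
\[
\nabla\vartheta=\omega(z)\,\xi(\vartheta),\qquad 0<\omega_-\le\omega\le\omega_+ .
\]
Off the curve, $\nabla d$ lies in the span of $z$ and $\gamma(\vartheta)$, and the vectors $z,\xi,\nabla d$ are orthonormal.

For $\mu\ne0$ the periodic function $\langle\gamma,\mu\rangle$ is not constant, so $\langle\xi,\mu\rangle$ takes both signs. By compactness there is $\kappa>0$ such that
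\begin{equation}\label{e:gate}
\min_\vartheta\langle\xi,\mu\rangle<-\kappa\quad\text{and}\quad\max_\vartheta\langle\xi,\mu\rangle>0\qquad\text{for all }\mu\in K-K'.
\end{equation}
We also take $3\kappa$ smaller than every coordinate of every point of $K'$. Fix $B>\kappa+\max_{K-K'}|\mu|$. Then fix $M\ge1+\max_K|\lambda|$ such that $Mz_i>\kappa+B$ on the tubes for all $i$.

\emph{Step 2: the allocation.} Let $a$ be large, $\ell=\kappa/(2a)<1/2$ and $0<\eta<\ell/9$. Put $J=[\eta,\ell]$ and $I=[2\eta,\ell/2]$. Choose smooth functions as follows.
\begin{itemize}
\item $g:\R/\Z\to(0,\kappa]$ equals $a\vartheta$ on $J$. It is at least $a\eta/2$ on $[0,\eta]$ and at least $\kappa/4$ on $[\ell,1]$.
\item $\psi:\R/\Z\to[0,1]$ is supported in $I$ and equals $1$ on $[3\eta,\ell/3]$.
\item $A:\R_+\to[-B,\kappa]$ vanishes near $0$ and is non-negative on $[0,2]$. Also $A(1)=\kappa$, and $A=-B$ on $[3,\infty)$.
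\item $\chi_l$, for $l=1,3,4$, is non-increasing, equals $1$ on $[0,l]$ and vanishes on $[l+\frac12,\infty)$.
\end{itemize}
Take points $\lambda^1,\dots,\lambda^n\in K'$, a different curve of the family for each of them, and $\eps$ so small that the tubes $\{d\le5\eps\}$ are disjoint. Put $\phi=Mz$ outside these tubes and, in the $j$-th one,
\[
\phi=Mz+\chi_4(d/\eps)\bigl[\lambda^j-g(\vartheta)\xi+A(d/\eps)\nabla d\bigr]-(M+\kappa)\chi_1(d/\eps)\psi(\vartheta)z .
\]
This is an allocation, because $\phi_i\ge\lambda_i^j-3\kappa$ for $d\le2\eps$ and $\phi_i\ge Mz_i-\kappa-B$ for $d\ge2\eps$. With $\mu=\lambda-\lambda^j$ and $G(\vartheta)=\langle\xi(\vartheta),\mu\rangle+g(\vartheta)$, we have on $\{d\le4\eps\}$
\begin{equation}\label{e:tube}
\begin{gathered}
\dot\vartheta=\omega\,G(\vartheta),\qquad \dot d=\langle\nabla d,\mu\rangle-A(d/\eps)\quad(d>0),\\
\rho=\langle z,\mu\rangle-M+(M+\kappa)\chi_1(d/\eps)\psi(\vartheta).
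\end{gathered}
\end{equation}
The parameters will be fixed in the order $a$, $\eta$, $(\lambda^j)$, $\eps$.

\emph{Step 3: positive recurrence on $K$.} The allocation is bounded independently of these parameters. Hence there are positive constants $C_0,\sigma_0,\sigma_1$, also independent of them, such that for $\lambda\in K$ we have $|\rho|\le C_0$ and, on the tubes,
\[
\sigma_0^2\le\sum_i(\lambda_i+\phi_i)(\partial_i\vartheta)^2\le\sigma_1^2 .
\]
Put $\alpha=\sigma_0^2/\sigma_1^2$ and $a'=\omega_-a/2$. Fix $a$ so large that $a'\alpha^2/8\ge2C_0+2$ and $|\langle\xi',\mu\rangle|\le a/2$ for all $\mu\in K-K'$.

Let $\lambda\in K$. We claim that on the cone over each tube there is a function $W\ge0$ with $W=O(|x|^{9/8})$, $\osc W=O(|x|^{5/8})$ and
\begin{equation}\label{e:W}
\Delta W\le-1_{\vartheta\in I}+o(1)\qquad\text{for }d\le4\eps .
\end{equation}
Note that, by the choice of $M$, we have $\rho\le-1$ outside the sets $\{d\le2\eps,\ \vartheta\in I\}$.

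Suppose first that $G$ has no zero in $I$. By \eqref{e:gate}, there is another arc on which $G$ has the opposite sign. So there is a smooth $f\ge0$ on $\R/\Z$ with $Gf'\le0$ everywhere and $Gf'<0$ on $I$. By \eqref{e:taylor}, $W=|x|e^{Lf(\vartheta)}$ satisfies \eqref{e:W} for large $L$.

Suppose next that $G(\vartheta_*)=0$ with $\vartheta_*\in I$. Since $G'\ge a/2$ on $J$, the function $s=\vartheta-\vartheta_*$ satisfies $s\dot s\ge a's^2$ on $E=\{d\le4\eps,\ \vartheta\in J\}$. Take $H$ from Lemma~\ref{l:wall} with $k^2=a'/\sigma_1^2$, so that $\alpha a'\le k^2\sigma^2\le a'$, and let $\beta=\alpha/4$. For $z\in E$ and large $|x|$,
\[
\Delta(|x|e^{\beta H})\le e^{\beta H}\bigl[C_0+\beta(-\alpha a'+C_0/2)+2\beta^2a'+o(1)\bigr]\le-1 .
\]
Let $f(\vartheta)\in[0,1]$ be smooth, equal to $1$ on $I$ and supported inside $J$, with $sf'\le0$, so that $\dot f\le0$. Then $W=f|x|e^{\beta H}$ has the stated size because $\beta\le1/4$, and it satisfies \eqref{e:W} by \eqref{e:cut}. This proves the claim.

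By \eqref{e:tube}, $\dot d>0$ on $\{3\eps\le d\le4\eps\}$, so \eqref{e:cut} applies to $\chi_3(d/\eps)$. Summing over the tubes, the function
\[
V=|x|+(C_0+1)\sum_j\chi_3(d_j/\eps)W_j
\]
satisfies $\Delta V\le-1+o(1)$. Thus $X$ is positive recurrent on $K$, whatever the choice of $\eta$, $(\lambda^j)$ and $\eps$.

\emph{Step 4: transience on $K'$.} Put $\rho_0=(M+\kappa)\psi-M$ and $\omega_0=\omega\circ\gamma$. The properties of $g$ and $\psi$ give
\[
\int_0^1\frac{\rho_0}{\omega_0g}\,d\vartheta\ \ge\ \frac{\kappa}{\omega_+a}\log\frac{\ell}{9\eta}-\frac{M}{\omega_-}\Bigl(\frac4\kappa+\frac{2+2\log3}{a}\Bigr).
\]
Fix $\eta$ so small that the right-hand side is positive. Let $\bar\rho>0$ be the mean of $\rho_0$ for the weight $1/(\omega_0g)$. The equation $\rho_0+\omega_0gu'=\bar\rho$ then has a smooth periodic solution $u(\vartheta)$. By \eqref{e:tube},
\[
\rho+\dot u\ge\bar\rho-C(|\mu|+\eps)\ \text{ on }\{d\le\eps\},\qquad \dot d\le|\mu|-\kappa\ \text{ on }\{d=\eps\}.
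\]
Here $\bar\rho$ is bounded away from $0$, and $C$ is bounded, independently of the curve, of $\lambda^j$ and of $\eps$. So there is $\zeta>0$, equally independent, such that Lemma~\ref{l:trans}(b) applies with $b=\eps^2-d^2$ as soon as $|\mu|\le\zeta$ and $\eps\le\zeta$. It remains to choose the $\lambda^j$ so that the balls $B(\lambda^j,\zeta)$ cover $K'$, and then $\eps\le\zeta$ so that the tubes are disjoint.
\end{proof}

\begin{remark}
Take a single tube, $M>|\lambda^1|$ and $\lambda=\lambda^1$. Then $\dot\vartheta>0$ for $d\le4\eps$ and $\rho<0$ elsewhere. So $\delta(x)$ never lies in $\R_+x$, and assumption $(A_1)$ of \cite{JS} holds, although $X$ is transient. The local condition in Theorem~3 of the 2009 version of \cite{JS} is therefore not sufficient for stability when $N\ge3$.
\end{remark}

\section{Non-convex rate regions}\label{s:hull}

If $\phi$ takes its values in $\RR$ and $X$ is positive recurrent, then $\lambda=\sum_x\pi(x)\phi(x)$ lies in $\conv\RR$. In contrast with Theorem~\ref{th:rigid}(ii), smooth allocations come arbitrarily close to this bound from dimension $3$ on.

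\begin{theorem}\label{th:hull}
Let $N\ge3$, let $\RR$ be a rate region, let $K$ be a compact subset of the interior of $\conv\RR$, and let $p>0$. There is an allocation with values in $\RR$ such that, for every $\lambda\in K$, the process is positive recurrent and $\pi(x)\le C_\lambda(1+|x|)^{-p}$.
\end{theorem}

The condition of Lemma~\ref{l:dual} is affine in $\phi$. We first meet it with service proportional to the queue lengths, as in \cite{SNC}, which uses values outside $\RR$. We then replace these values by rapid oscillations inside $\RR$, without changing the divergence much. This follows the philosophy of convex integration, and the pipes below resemble the Mikado flows of \cite{DS}.

\subsection{Eddies}
We now work on the simplex $\Sigma=\{y\in\R_+^N:|y|_1=1\}$, of dimension $n=N-1\ge2$, where $|y|_1=\sum_iy_i$. Its tangent space is denoted by $\Sigma_0$. A field on $\Sigma$ is written $Ry+T$, with $R$ scalar and $T\in\Sigma_0$. The divergence of its $0$-homogeneous extension equals $(N-1)R+\dv T$ on $\Sigma$, where $\dv T$ is taken within $\Sigma$.

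We use Bogovski\u{\i}'s theorem \cite[Lemma~III.3.1]{Galdi}. For a bounded convex open set $\Omega\subset\R^n$, there is a linear map $\mathcal B$ from the functions $h\in C_c^\infty(\Omega)$ of integral zero to $C_c^\infty(\Omega;\R^n)$ such that $\dv\mathcal Bh=h$ and $\|\mathcal Bh\|_{W^{1,2n}}\le C\|h\|_{L^{2n}}$. By Morrey's compact embedding, $\mathcal Bh_k\to0$ uniformly whenever $h_k\to0$ weakly in $L^{2n}$.

\begin{lemma}\label{l:eddy}
Let $\mathcal A$ be a finite set of positive vectors and $\Omega$ an open subset of the interior of $\Sigma$. Let $r\in C_c^\infty(\Omega)$ satisfy $r(y)y\in\conv(\mathcal A\cup\{0\})$ for all $y$. There are smooth $R_k$ and $T_k$, compactly supported in $\Omega$, such that
\begin{itemize}
\item[(a)] $\dv T_k=0$;
\item[(b)] the distance from $R_ky+T_k$ to the union of the segments $[0,a]$, $a\in\mathcal A$, tends to $0$ uniformly;
\item[(c)] $R_k\to r$ and $T_k\to0$ in the weak-$*$ topology of $L^\infty(\Omega)$.
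\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a polygon.} Let $y_0\in\Omega$ satisfy $r(y_0)>0$ and lie in no proper subspace spanned by elements of $\mathcal A$. Let $r_0y_0$, with $r_0\ge r(y_0)$, be the last point of the ray $\R_+y_0$ in $\conv(\mathcal A\cup\{0\})$. The affine hull of the smallest face containing this point misses $0$. By Carath\'eodory's theorem and the choice of $y_0$,
\[
r_0y_0=\sum_{j=1}^N\theta_ja_j,\qquad\theta_j>0,\qquad\sum_j\theta_j=1,
\]
for some linearly independent $a_1,\dots,a_N\in\mathcal A$. The vectors $v_j=a_j-|a_j|_1y_0\in\Sigma_0$ satisfy $\sum_j\theta_jv_j=0$, and this is their only linear relation up to a factor. The closed polygon with successive edges $\theta_jv_j$ therefore passes through the vertices of a non-degenerate $n$-simplex. As $n\ge2$, it is simple.

\emph{Step 2: one eddy.} Fix $\eta>0$. Let $\alpha:\R\to[0,1]$ be smooth, equal to $0$ below $1/4$ and to $1$ above $1/2$. Let $\beta_j:\R^{n-1}\to[0,1]$ be smooth, of integral $1/|v_j|$, and supported in a centered ball of volume $(1+\eta)/|v_j|$. Use orthogonal coordinates $(t,t')$ in which the $j$-th edge is $[0,\theta_j|v_j|]\times\{0\}$, and set
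\[
s_j=\alpha\Bigl(\frac t\ell\Bigr)\,\alpha\Bigl(\frac{\theta_j|v_j|-t}{\ell}\Bigr)\,\beta_j\Bigl(\frac{t'}{\tau\ell}\Bigr).
\]
For small $\tau$ and $\ell$, the $s_j$ are supported in disjoint pipes.

The divergence of $\sum_js_jv_j$ is supported inside the balls of radius $\ell$ around the vertices. Its integral over each ball is zero, since all pipes carry the same flux $(\tau\ell)^{n-1}$. It is $O(1/\ell)$ and vanishes outside a fraction $O(\tau^{n-1})$ of each ball. Rescaling each ball to radius $1$ and applying $\mathcal B$, we find a smooth $U$ supported in these balls, with $\|U\|_\infty=O(\tau^{(n-1)/(2n)})$ uniformly in $\ell$, such that
\[
T=\sum_js_jv_j+U
\]
has divergence zero. Fix $\tau$ so that $\|U\|_\infty\le\eta$, and put $R=\sum_js_j|a_j|_1$. Then $Ry_0+T=\sum_js_ja_j+U$ stays within $\eta$ of the segments $[0,a_j]$.

Let $Z$ be the union of the closed pipes and balls. As $\ell\to0$,
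\[
\int s_j\sim\theta_j(\tau\ell)^{n-1},\qquad\sum_j\int s_j\le\operatorname{vol}Z\le(1+\eta)(\tau\ell)^{n-1}+O(\ell^n).
\]
Since $\sum_j\theta_j|a_j|_1=r_0$, the mean of $R$ over $Z$ lies within $2\eta r_0$ of $r_0$ for small $\ell$. The mean of $T$ is zero, as for any compactly supported field of divergence zero.

\emph{Step 3: packing.} Any bounded open set can be filled, up to an arbitrarily small volume, by finitely many disjoint translated and positively dilated copies of $Z$. Indeed, placing a copy in each cell of a fine grid covers a fixed fraction of the set. The remainder is open, and we can repeat.

Now take a grid of mesh $1/k$ and $\eta=1/k$. In each cell $Q\subset\Omega$ pick $y_0$ off the subspaces of Step~1. If $r(y_0)>0$, fill a box in $Q$ of relative volume $r(y_0)/r_0$, up to a fraction $\eta$, with copies of the corresponding $Z$. Define $R_k$ and $T_k$ on each copy by transporting $R$ and $T$ without changing their values, and let them vanish elsewhere. Then (a) holds, and so does (b) because $|y-y_0|=O(1/k)$. The fields are uniformly bounded, and their means over $Q$ are $r(y_0)+O(1/k)$ and $0$. This gives (c).
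\end{proof}

\subsection{Proof of Theorem~\ref{th:hull}}
The set $\conv\RR$ is coordinate-convex, so it is the non-negative part of the unit ball of a norm. Approximating a slightly larger norm, we find a norm $w$, smooth off $0$, and $c>0$ with two properties: $w\le1-c$ on $K$, and every positive $x$ with $w(x)\le1$ lies in $\inter\conv\RR=\conv\inter\RR$. Increase $p$ so that $p>N$ and $pc>N-1$.

Choose $c_0>0$ with $\lambda_i>3c_0|\lambda|_1$ for all $i$ and all $\lambda\in K$. Let $\Omega=\{y\in\Sigma:\min_iy_i>c_0\}$. By compactness there is a finite set $\mathcal A\subset\inter\RR$ whose convex hull contains $y/w(y)$ for all $y\in\overline\Omega$. By coordinate-convexity, for small $\eps>0$ we have $\eps\Sigma\subset\RR$, and the compact set
\begin{equation}\label{e:star}
\{\eps y+ta:\ y\in\overline\Omega,\ 0\le t\le1,\ a\in\mathcal A\}
\end{equation}
lies in $\inter\RR$. Take $r\in C_c^\infty(\Omega)$ with $0\le r\le1/w$, and with $r=1/w$ where $\min_iy_i\ge2c_0$.

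Let $\zeta$ be smooth and non-decreasing, with $\zeta'=1$ on $[0,2c_0]$ and $\zeta'=0$ on $[3c_0,1]$. Put
\[
m(x)=w(x)^{-p}\exp\Bigl(L\sum_i\zeta(x_i/|x|_1)\Bigr).
\]
For $\phi=Ry+T$, Euler's identity gives on $\Sigma$
\begin{equation}\label{e:div}
\frac{\dv(m\delta)}{m}=\langle\nabla\log m,\lambda\rangle+(p-N+1)R-\langle\nabla\log m,T\rangle-\dv T .
\end{equation}
Since $\langle\nabla w,\lambda\rangle\le w(\lambda)$, we have for $\lambda\in K$
\[
\langle\nabla\log m,\lambda\rangle\ge-\frac{p(1-c)}{w}+L\sum_i\zeta'(y_i)(\lambda_i-|\lambda|_1y_i),
\]
and all terms of the last sum are non-negative.

Consider first $R=\eps+r$ and $T=0$. Where $\min_iy_i\ge2c_0$, the expression \eqref{e:div} is at least $(pc-N+1)/w>0$. Elsewhere the sum is bounded away from zero. We can thus fix $L$ so that \eqref{e:div} is at least some $c_1>0$, for all $y\in\Sigma$ and all $\lambda\in K$.

Now take $R_k$ and $T_k$ from Lemma~\ref{l:eddy}. The functions
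\[
h_k=(p-N+1)(R_k-r)-\langle\nabla\log m,T_k\rangle
\]
belong to $C_c^\infty(\Omega)$ and tend weakly to $0$. Fix $h_*\in C_c^\infty(\Omega)$ of integral $1$ and let $U_k=\mathcal B(h_k-h_*\int h_k)$, which tends to $0$ uniformly. Set
\[
\phi^{(k)}=(\eps+R_k)y+T_k+U_k .
\]
This field equals $\eps y$ off $\Omega$. On $\Omega$, its distance to the set \eqref{e:star} tends to $0$ uniformly. For large $k$ it is therefore an allocation with values in $\RR$. As $\dv T_k=0$, the value of \eqref{e:div} for $\phi^{(k)}$ is at least
\[
c_1+h_k-\dv U_k-\langle\nabla\log m,U_k\rangle=c_1+h_*\!\int h_k-\langle\nabla\log m,U_k\rangle .
\]
For large $k$ this is positive on $\Sigma$, and Lemma~\ref{l:dual} applies to every $\lambda\in K$. \qed

\subsection{The price of smoothness}
In Theorem~\ref{th:hull}, the polynomial bound cannot be made exponential, and in general $K$ cannot be replaced by the whole interior of $\conv\RR$.

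\begin{proposition}\label{pr:price}
Let $N\ge3$ and let $\phi$ be an allocation with values in a rate region $\RR$.

\textup{(i)} If $\lambda\notin\RR$, the equation $u'=\delta(u)$ has a solution escaping to infinity at linear speed. If moreover $X$ is positive recurrent, there are $c,p>0$ with $\pi(|x|\ge r)\ge cr^{-p}$ for all $r\ge1$.

\textup{(ii)} If the intersection of $\RR$ with some two-dimensional coordinate plane is not convex, then $X$ is transient for some $\lambda$ in the interior of $\conv\RR$.
\end{proposition}

\begin{proof}
(i) The field $\delta(y)-y\sum_i\delta_i(y)$ is tangent to $\Sigma$ and points strictly inwards on its boundary. By Brouwer's theorem it vanishes at an interior point. So $\delta(v)=\rho v$ for some positive unit vector $v$. We have $\rho>0$, as otherwise $\lambda\le\phi(v)\in\RR$. Thus $u(t)=(1+\rho t)v$ is a solution.

We apply Kurtz's central limit theorem \cite[Theorem~11.2.3]{EK}. If $(X(0)-kv)/\sqrt k$ converges as $k\to\infty$, then $(X(kt)-ku(t))/\sqrt k$ converges in law, on bounded time intervals, to the Gaussian process solving
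\[
dY=D\delta(u)\,Y\,dt+\operatorname{diag}(\lambda+\phi(v))^{1/2}dB .
\]
The law of $Y(1/\rho)$ is non-degenerate. By compactness, there are then $c'>0$ and $k_0$ with the following property. If $k\ge k_0$ and $|X(0)-kv|\le\sqrt k$, then with probability at least $c'$ the process avoids $0$ until time $k/\rho$ and is within $\sqrt{2k}$ of $2kv$ at that time. Iterating, an excursion from $0$ reaches $\{|x|\ge2^{j-1}k_0\}$ with probability at least a constant times $(c')^j$. Mean holding times are bounded below, so the cycle formula for $\pi$ gives the claim.

(ii) Say the plane is that of the first two coordinates. Choose $(\lambda_1,\lambda_2)$ in the interior of the convex hull of the intersection, but outside $\RR$. For small $\eps>0$, the vector $\lambda=(\lambda_1,\lambda_2,\eps,\dots,\eps)$ is interior to $\conv\RR$. As in Theorem~\ref{th:rigid}(ii), formula \eqref{e:VL} provides $V_L(x_1,x_2)$ with $\langle\nabla V_L,\delta\rangle\ge c>0$ on the plane, and hence, after reducing $c$, on a conic neighborhood of it. Put $V=V_L-L'\sum_{i\ge3}x_i$ on the cone $\{x_1+x_2>0\}$. For large $L'$, the set $\{V\ge0\}$ lies in that neighborhood, and there $\langle\nabla V,\delta\rangle\ge c-L'N\eps$. For small $\eps$, Lemma~\ref{l:trans}(a) applies.
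\end{proof}

\section{Examples}\label{s:ex}

\begin{example}
Let $K'$ be a closed ball and $K$ a larger concentric sphere, both in $(0,\infty)^N$. For $N\ge3$, Theorem~\ref{th:any} gives a pocket of transient birth rates completely enclosed by stable ones. For $N=2$ no allocation has such a pocket, since every half-line from $K'$ meets $K$.
\end{example}

\begin{example}
Exchange the roles in dimension $2$: let $K$ be a closed disc of radius $r$ and $K'$ the concentric circle of radius $r'>r$. If $r'>\sqrt2\,r$, the disc is seen from each point of $K'$ under an angle smaller than $\pi/2$, so some positive direction misses it. Otherwise it blocks all positive directions from the lower left point of $K'$. By Theorem~\ref{th:two}, this stable island can be realized exactly when $r'>\sqrt2\,r$.
\end{example}

\begin{example}
Let $\RR=\{a\in\R_+^N:\sum_i\sqrt{a_i}\le1\}$, which for $N=2$ is the throughput region of slotted Aloha. Its convex hull is $\{a\in\R_+^N:|a|_1\le1\}$. The vector $\lambda=(l,\dots,l)$ lies in $\RR$ for $l\le1/N^2$, and in the interior of the hull for $l<1/N$. With two classes, every smooth allocation in $\RR$ is transient for $l>1/4$. With three classes, any $l<1/3$ can be stabilized by a smooth allocation in $\RR$, and for $l>1/9$ the stationary tail is then bounded below by a power.
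\end{example}

\section{Conclusions}\label{s:concl}

For smooth $0$-homogeneous allocations, we determined which pairs of compact sets can be made stable and transient, and which compact sets in the interior of the convex hull of a rate region can be stabilized when $N\ge3$. The half-lines and the bound by $\RR$, which govern dimension $2$, both disappear in dimension $3$.

Two points remain open. Theorems~\ref{th:two} and~\ref{th:any} say nothing about birth rates outside $K\cup K'$, so they do not identify stability regions exactly, boundary included. Also, the allocation of Theorem~\ref{th:any} uses large rates. We do not know whether every pair $(K,K')$ with $K$ inside the interior of $\conv\RR$ can be realized with values in $\RR$ when $N\ge3$.

\begin{thebibliography}{99}

\bibitem{AKM} A. Athreya, T. Kolba and J. C. Mattingly, Propagating Lyapunov functions to prove noise-induced stabilization, \emph{Electron. J. Probab.} 17 (2012); arXiv:1111.1755.

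\bibitem{BP} T. Bonald and A. Prouti\`ere, Flow-level stability of utility-based allocations for non-convex rate regions, \emph{Proc. CISS} (2006).

\bibitem{Bradley} W. F. Bradley, Running in circles: packet routing on ring networks, arXiv:1402.2963.

\bibitem{Br99} M. Bramson, A stable queueing network with unstable fluid model, \emph{Ann. Appl. Probab.} 9 (1999).

\bibitem{Br11} M. Bramson, A positive recurrent reflecting Brownian motion with divergent fluid path, \emph{Ann. Appl. Probab.} 21 (2011); arXiv:1010.1751.

\bibitem{Brockett} R. W. Brockett, Asymptotic stability and feedback stabilization, in \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983.

\bibitem{DHV} J. G. Dai, J. J. Hasenbein and J. H. Vande Vate, Stability of a three-station fluid network, \emph{Queueing Systems} 33 (1999).

\bibitem{DS} S. Daneri and L. Sz\'ekelyhidi Jr., Non-uniqueness and h-principle for H\"older-continuous weak solutions of the Euler equations, \emph{Arch. Ration. Mech. Anal.} 224 (2017).

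\bibitem{Dumas} V. Dumas, A multiclass network with non-linear, non-convex, non-monotonic stability conditions, \emph{Queueing Systems} 25 (1997).

\bibitem{EK} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{FMM} G. Fayolle, V. A. Malyshev and M. V. Menshikov, \emph{Topics in the Constructive Theory of Countable Markov Chains}, Cambridge University Press, 1995.

\bibitem{Feige} U. Feige, Nonmonotonic phenomena in packet routing, \emph{Proc. 31st ACM STOC} (1999).

\bibitem{Galdi} G. P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed., Springer, 2011.

\bibitem{HM} D. P. Herzog and J. C. Mattingly, Noise-induced stabilization of planar flows I, \emph{Electron. J. Probab.} 20 (2015); arXiv:1404.0957.

\bibitem{JS} M. Jonckheere and S. Shneer, Stability of multi-dimensional birth-and-death processes with state-dependent $0$-homogeneous jumps, arXiv:0910.5851 (2009); \emph{Adv. Appl. Probab.} 46 (2014). Numbering refers to the 2009 version.

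\bibitem{LPYCP} J. Liu, A. Prouti\`ere, Y. Yi, M. Chiang and H. V. Poor, Stability, fairness, and performance: a flow-level study on nonconvex and time-varying rate regions, \emph{IEEE Trans. Inform. Theory} 55 (2009).

\bibitem{Rantzer} A. Rantzer, A dual to Lyapunov's stability theorem, \emph{Systems Control Lett.} 42 (2001).

\bibitem{SNC} K. Seong, R. Narasimhan and J. M. Cioffi, Queue proportional scheduling via geometric programming in fading broadcast channels, \emph{IEEE J. Sel. Areas Commun.} 24 (2006).

\bibitem{TE} L. Tassiulas and A. Ephremides, Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks, \emph{IEEE Trans. Automat. Control} 37 (1992).

\end{thebibliography}

\end{document}
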